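# Risk-averse bandits with switching penalties: A sharp 1 − 1/e guarantee for policies that enter each arm once

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiarmed bandit problem; Switching penalties; Dynamic coherent risk measures; Indexability; Approximation guarantees

## Abstract

We study the discounted $K$-armed Markovian bandit with nonnegative rewards, arm-specific switching costs, and a nested coherent risk measure whose one-step evaluation depends only on the arm played. Malekipirbazari (2025) proposed an index heuristic for this model, without a performance bound for general instances. We prove that some policy pays each switching cost at most once and earns at least $1-1/e$ of the optimal value whenever that value is positive. A randomized algorithm attains $1-1/e-\varepsilon$ with high probability by solving only single-arm stopping problems. Under mean-semideviation with any positive weight, $1-1/e$ is the best constant for such policies, even if $o(K)$ re-entries are allowed. For two arms and no re-entries, the best constant is $2/3$. We also correct the index in the earlier indexability theorem, and show that no index policy has a constant guarantee over all initial states.

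## 1. Introduction

In the multiarmed bandit (MAB) problem, a decision maker repeatedly chooses one of several Markov reward processes to advance. For expected discounted reward, Gittins and Jones (1974) reduced the problem to separate computations on the arms. This reduction fails when changing arms is costly. It also fails when expectation is replaced by a dynamic risk measure.

Malekipirbazari (2025) combined the two difficulties and introduced the risk-averse switching index (RASI). The central result of that paper, its Theorem 3, concerns the indexability of a single arm. For general multiarmed instances the evidence is numerical, and an analysis is left open. Here we show that single-arm computations give a constant fraction of the optimum in the full problem, provided they are used in a different way.

### 1.1. Motivating example

Consider a firm that funds one development project at a time and pays a setup cost at every start or restart. A manager may prefer a plan that examines the projects in a fixed order and never reopens a closed one. Our results give the worst-case loss from such a plan for a risk-averse manager. They also provide a computable upper bound against which any plan can be checked.

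### 1.2. Related work

#### 1.2.1. Bandits with switching penalties

Banks and Sundaram (1994) proved that no index is optimal under switching costs. Asawa and Teneketzis (1996) introduced separate indices for continuing and for switching, and Niño-Mora (2008) gave a faster algorithm for them.

Constant-factor guarantees are known for related risk-neutral models. Farias and Madan (2011) studied policies that never return to an arm. For finite-horizon Bayesian bandits, Guha and Munagala (2013) used Lagrangian relaxation to obtain factor $2+\varepsilon$ with such policies, and $4+\varepsilon$ under a metric switching budget. Ma (2018) obtained the fraction $1/2-\varepsilon$ for finite-horizon Markovian bandits without preemption. Li and Liu (2022) treated a cost-minimization model with switching costs.

#### 1.2.2. Risk-averse and robust bandits

Malekipirbazari and Çavuş (2021, 2024) developed index heuristics in the framework of Ruszczyński (2010). Kim and Lim (2016) and Caro and Das Gupta (2022) studied robust indices, which are not optimal in general. The latter also used Lagrangian relaxation. Cohen and Treetanthiploet (2022) proved an index theorem for a relaxed notion of optimality. We know of no earlier constant-factor guarantee for a nested risk measure combined with switching costs.

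#### 1.2.3. Prophet inequalities

For selecting one of several independent random variables, Yan (2011) obtained the constant $1-1/e$ with a chosen order, and Esfandiari et al. (2015) obtained it with a random order. From Ehsani et al. (2018) we borrow two devices: independent uniform arrival times, and comparison with the process from which one item is removed. Their analysis uses a single probability law, which a nested risk measure does not supply. We therefore work directly with compositions of monotone maps, a viewpoint studied by Kawase et al. (2016).

### 1.3. Our contributions

All results concern the model of Section 2.

1. **A guarantee for every instance.** A policy that enters each arm at most once earns $1-1/e$ of the optimal value when this is positive, and is optimal otherwise (Theorem 3). For two arms the fraction is $2/3$. The guarantee extends to deterministic switching delays.
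2. **Sharpness.** Both constants are exact for every law-invariant coherent risk measure that values a fair bet strictly below its mean. Allowing $o(K)$ re-entries does not improve $1-1/e$ (Theorem 4). This limits a class of policies and is not a computational lower bound.
3. **The role of indices.** No index policy guarantees more than $1/\sqrt{K-1}$ of the optimum from every initial state (Theorem 1). We also show that RASI needs a correction (Example 1), and prove indexability for the corrected index (Theorem 2).

### 1.4. Outline of paper

Section 2 sets up the model, and Section 3 examines index policies. Section 4 constructs our policy and proves its guarantee. Section 5 proves sharpness, and Section 6 concludes.

## 2. Problem formulation

We use the model of Malekipirbazari (2025), with signs reversed so that rewards are maximized.

### 2.1. Problem description

(i) Arm $i\in\mathcal K=\{1,\dots,K\}$ is a Markov chain on a finite set $\mathcal X^i$. Exactly one arm is played at each step, and the others do not move. The discount factor is $\beta\in(0,1)$.

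(ii) A transition of arm $i$ from $y$ to $y'$ earns $r^i(y,y')\ge0$.

(iii) The system state is $(x,j)$, where $x=(x^1,\dots,x^K)$ and $j$ is the arm in play, that is, the arm played last. We write $j=0$ if there is none. Playing $i\ne j$ is an *entry* into arm $i$ and costs $s^i\ge0$.

(iv) A policy chooses an arm as a function of the history. A *re-entry* is an entry into an arm that the policy has entered before. A *single-entry policy* makes no re-entries, so it pays each $s^i$ at most once.

### 2.2. Preliminaries on dynamic coherent risk measures

When arm $i$ is played in state $y$, a payoff $f$ defined on the possible successors of $y$ is valued at $\sigma^i_y(f)=-\rho^i_y(-f)$, where $\rho^i_y$ is a coherent risk measure. Thus each $\sigma=\sigma^i_y$ is concave and satisfies:

- (P1) $f\le g$ implies $\sigma(f)\le\sigma(g)$;
- (P2) $\sigma(f+c)=\sigma(f)+c$ for $c\in\mathbb R$;
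- (P3) $\sigma(\lambda f)=\lambda\sigma(f)$ for $\lambda\ge0$.

We assume, as the notation indicates, that $\sigma^i_y$ does not depend on the other arms. This holds whenever one law-invariant measure is applied at every step. An example is mean-semideviation,
$$\sigma(f)=\mathbb Ef-\kappa\,\mathbb E(\mathbb Ef-f)_+,\qquad \kappa\in[0,1].$$

By (P1)–(P3), $\sigma$ is nonexpansive in the supremum norm and $\min f\le\sigma(f)\le\max f$. We will repeatedly use the following standard fact.

**Lemma 1.** *Let $G$ be a monotone contraction on the bounded functions on a set, with fixed point $f^*$. Then $f\le Gf$ implies $f\le f^*$, and $f\ge Gf$ implies $f\ge f^*$.*

**Proof.** The sequence $G^nf$ is monotone and converges to $f^*$. □

### 2.3. The risk-averse objective

Suppose that a history $h$ ends in $(x,j)$ and that policy $\pi$ then plays $i$. For bounded functions $F$ on the histories reachable under $\pi$, put
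$$(\mathcal B^\pi F)(h)=-s^i\mathbb 1_{i\ne j}+\sigma^i_{x^i}\big(r^i(x^i,\cdot)+\beta F(h,i,\cdot)\big).$$
This operator is a monotone $\beta$-contraction. Its fixed point $J^\pi$ is the nested risk-adjusted value of $\pi$. Since $\sigma(f)\ge\min f$, a lower bound on the discounted net reward that holds on every path also holds for $J^\pi$.

The optimal value $V=\sup_\pi J^\pi$ is the unique solution of
$$V(x,j)=\max_{i\in\mathcal K}\Big\{-s^i\mathbb 1_{i\ne j}+\sigma^i_{x^i}\big(r^i(x^i,\cdot)+\beta V((\cdot,x^{-i}),i)\big)\Big\},\tag{1}$$
where $x^{-i}$ lists the states of the other arms (Ruszczyński, 2010). For $j\ne0$ we have $V(x,j)\ge0$, because arm $j$ can be kept forever.

## 3. The limits of index policies

### 3.1. No index has a constant guarantee

For given $K$ and $\beta$, an *index policy* assigns a number to each arm using only that arm's data, its state, and whether it is in play. It plays an arm with the largest number, keeping the arm in play in case of a tie.

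Theorem 2 of Malekipirbazari (2025) states that no such policy is optimal. The next result is a quantitative version. It uses the idea of Banks and Sundaram (1994) that an index cannot price the cost of coming back.

**Theorem 1.** *For every $K\ge2$ and $\varepsilon>0$, there are two deterministic $K$-armed instances with a common discount factor, positive switching costs and an arm initially in play, such that every index policy earns at most the fraction $(K-1)^{-1/2}+\varepsilon$ of the optimum on one of them.*

**Proof.** Let $n=K-1$. Arm $A$ pays $(1-\beta)\sqrt n$ at every play and has switching cost $\sqrt n$. Arm $B$ pays $1$ at its first play and nothing afterwards. Arm $Z$ never pays. Arms $B$ and $Z$ have switching cost $\eta>0$.

In both instances $A$ is in play. The first instance also contains $n$ copies of $B$. The second contains one $B$ and $n-1$ copies of $Z$.

Suppose that the index of $A$ in play is at least that of an unplayed $B$. In the first instance the policy then keeps $A$ and earns $\sqrt n$. The optimum is at least $(1-\eta)\sum_{t<n}\beta^t$, which tends to $n$ as $\beta\to1$ and $\eta\to0$.

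Otherwise, the policy leaves $A$ immediately in the second instance. No later visit to $A$ earns more than its switching cost, so the policy earns at most $1$. The optimum is at least $\sqrt n$. □

### 3.2. RASI is not the critical charge

RASI is the supremum, over stopping times, of risk-adjusted discounted reward divided by risk-adjusted discounted playing time. Playing time is valued there as a reward. In subproblem (15) of Malekipirbazari (2025), it is valued as a cost and multiplied by a charge $\nu$. The proof of Theorem 3 in that paper identifies the two valuations, but they can differ when the stopping time is random.

**Example 1.** Take $\beta=1/2$ and mean-semideviation with $\kappa=1$. A fair coin is then valued with weight $3/4$ on its worse outcome.

From state $y_0$, an arm earns $0$ and moves to $y_1$ or $y_2$ with equal probabilities. From $y_1$ it earns $4$ once and then nothing. From $y_2$ it earns $2$ forever. Consider stopping just after the reward $4$, and never otherwise. The discounted reward is $2$ on both paths, and the discounted playing times are $3/2$ and $2$. Valued as a reward, playing time is $13/8$. Hence the RASI of $y_0$, when in play, is at least $16/13$.

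Now let $\nu=6/5<16/13$. Risk-adjusted rewards are at most, and risk-adjusted costs are at least, their expectations under the weights $(1/4,3/4)$ on $(y_1,y_2)$. So the net value of any policy that begins by playing is at most
$$-\nu+\tfrac14\cdot\tfrac{4-\nu}{2}+\tfrac34(2-\nu)=-\tfrac14.$$
Playing is therefore strictly suboptimal, although RASI exceeds $\nu$.

The same calculation applies against a single-state arm that is in play and pays $6/5$. With switching costs below $1/20$, the RASI policy leaves that arm and loses at least $1/4$. Thus the one-armed optimality statement, Theorem 5 of that paper, also needs correction. Theorem 2 and Corollary 1 below provide replacements.

## 4. Indexability and a guarantee with switching costs

### 4.1. Calibrating functions and indexability

Following Whittle (1980), we compare each arm with a retirement reward $m\in\mathbb R$. Let
$$(T^if)(y)=\sigma^i_y\big(r^i(y,\cdot)+\beta f\big),$$
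and let $w^i(\cdot,m)$ be the unique solution of the stopping problem $w=\max\{m,T^iw\}$. Define
$$q^i(\cdot,m)=T^iw^i(\cdot,m),\qquad \phi^i(y,m)=\max\{m,\;q^i(y,m)-s^i\},\qquad u^i(y,m)=\phi^i(y,m)-m.$$
Here $w^i$ is the value when the arm is in play, and $\phi^i$ is the value when it must first be entered. Clearly $w^i\ge\phi^i$ and $u^i\ge0$.

**Lemma 2.** *For $c\ge0$,*
$$0\le w^i(y,m+c)-w^i(y,m)\le c,\qquad 0\le q^i(y,m+c)-q^i(y,m)\le\beta c.$$
*Consequently, $\phi^i(y,\cdot)$ is nondecreasing and $1$-Lipschitz, and $u^i(y,\cdot)$ is nonincreasing.*

**Proof.** Write $w=w^i(\cdot,m)$ and $Gf=\max\{m+c,T^if\}$. Then $Gw\ge w$ and $G(w+c)\le w+c$. Lemma 1 gives the first pair of inequalities. Applying $T^i$ gives the second. □

**Definition 1.** Let $a=1$ if arm $i$ is in play and $a=0$ otherwise. The index of $(y,a)$ is $\nu^i(y,a)=(1-\beta)m$, where $m$ solves $q^i(y,m)-(1-a)s^i=m$.

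By Lemma 2, the solution exists and is unique. The definition combines the two-index construction of Asawa and Teneketzis (1996) with the retirement calibration used by Caro and Das Gupta (2022) and Malekipirbazari and Çavuş (2024).

**Theorem 2.** *Consider arm $i$ alone, with a charge $\nu$ per play deducted inside the risk measure. Not playing earns zero and leads to $(y,0)$. Then not playing is optimal at $(y,a)$ if and only if $\nu\ge\nu^i(y,a)$. In particular, the arm is indexable.*

**Proof.** Put $m=\nu/(1-\beta)$ and $\Delta_a(y)=q^i(y,m)-(1-a)s^i-m$. Take $(\Delta_a)_+$ as a candidate value function. Since $(\Delta_1)_+=w^i-m$, playing is worth $\Delta_a$ by (P2). Not playing is worth $\beta(\Delta_0)_+$.

As $\Delta_0\le\Delta_a$, the larger of these equals $(\Delta_a)_+$, so the candidate solves the optimality equation. Not playing attains the maximum exactly when $\Delta_a\le0$. Finally, $\Delta_a$ is strictly decreasing in $m$ by Lemma 2. □

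### 4.2. Decomposition and an upper bound

The decomposed dual function in Malekipirbazari (2025) need not bound the optimum, as that paper notes. Placing the charge inside the risk measure restores the Lagrangian bound of Whittle (1988). Define
$$L(x)=\min_{m\ge0}\Big\{m+\sum_{i\in\mathcal K}u^i(x^i,m)\Big\}.$$

**Lemma 3.** *We have $V(x,0)\le L(x)$. For $j\neq0$ and $m\ge0$,*
$$V(x,j)\le w^j(x^j,m)+\sum_{k\ne j}u^k(x^k,m).$$

**Proof.** Fix $m\ge0$. Let $F(x,j)$ be the right-hand side above, and let $F(x,0)=m+\sum_ku^k(x^k,m)$. Since $w^j\ge\phi^j$, we have $F(x,0)\le F(x,j)$.

Substitute $F$ for $V$ on the right of (1). The unplayed arms contribute a constant, so by (P2) the term for arm $i$ is
$$-s^i\mathbb 1_{i\ne j}+q^i(x^i,m)+\beta\sum_{k\ne i}u^k(x^k,m).$$
This is at most $F(x,j)$ if $i=j$, and at most $F(x,0)$ otherwise. Lemma 1 gives $V\le F$. □

### 4.3. The reserve-list policy

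An index policy compares an arm with the indices of the other arms. Our policy compares it with the value of the rest of a plan.

**Definition 2.** Fix $x$ and an order $i_1,\dots,i_K$ of the arms. Define the *reserves*
$$z_K=0,\qquad z_{k-1}=\phi^{i_k}(x^{i_k},z_k)\quad(k=K,\dots,1).$$
The *reserve-list policy* goes through stages $k=1,\dots,K$.

- If $q^{i_k}(x^{i_k},z_k)-s^{i_k}\le z_k$, stage $k$ is skipped and takes no time.
- Otherwise, arm $i_k$ is played until its state $y$ satisfies $q^{i_k}(y,z_k)\le z_k$.

After stage $K$, the policy keeps the arm in play forever. We call $z_0$ the *list value*, and write $\Lambda(x)$ for its maximum over all orders.

Equivalently, stage $k$ compares the two indices of arm $i_k$ with $(1-\beta)z_k$.

**Lemma 4.** *Start from $(x,j)$, and suppose that $j\ne0$ or $z_0>0$. Then the reserve-list policy is well defined, is single-entry, and has value at least $z_0$.*

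**Proof.** If every stage is skipped, then $z_0=0$. The hypothesis therefore ensures that an arm is in play after stage $K$. Each arm can be entered only in its own stage.

Put $F=z_0$ at the initial history. Put $F=w^{i_k}(y,z_k)$ after a play in stage $k$ that leads to $y$, and $F=0$ after every play that follows stage $K$. By Lemma 1, it suffices to check that $F\le\mathcal B^\pi F$.

If stage $k$ continues, then $\mathcal B^\pi F=q^{i_k}(y,z_k)=F$. If stage $k$ ends, or if $k=0$ at the initial history, then $F=z_k$. Let $l>k$ be the next stage that is not skipped. Skipped stages leave the reserve unchanged, so
$$z_k=z_{l-1}=q^{i_l}(x^{i_l},z_l)-s^{i_l}\le\mathcal B^\pi F.$$
If there is no such stage, or if the list is already finished, then $F=0\le\mathcal B^\pi F$ because rewards are nonnegative. □

Lemmas 3 and 4 imply $\Lambda(x)\le L(x)$. The next lemma turns a reverse inequality into a guarantee from every initial state.

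**Lemma 5.** *Fix $(x,j)$ and $\alpha\in(0,1]$. Let $\mathcal S=\{x\}$ if $j=0$, and $\mathcal S=\{(y,x^{-j}):y\in\mathcal X^j\}$ otherwise. Suppose that each $x'\in\mathcal S$ has an order with list value at least $\alpha L(x')$. Then some single-entry policy satisfies $J^\pi\ge\alpha V(x,j)$ if $V(x,j)>0$, and $J^\pi=V(x,j)$ otherwise.*

**Proof.** *Case 1: $j=0$ and $L(x)>0$.* Lemma 4 gives $J^\pi\ge\alpha L(x)>0$, and Lemma 3 completes the argument.

*Case 2: $j=0$ and $L(x)=0$.* Then $V(x,0)\le0$, and $u^i(x^i,0)=0$ for all $i$. Lemma 3 with $m=0$, inserted in (1), gives
$$V(x,0)\le\max_i\{q^i(x^i,0)-s^i\}.$$
Since rewards are nonnegative, $w^i(\cdot,0)=q^i(\cdot,0)$ is the fixed point of $T^i$. This is the value of playing arm $i$ forever, so playing a maximizing arm forever is optimal.

*Case 3: $j\ne0$.* Let $\ell(y)$ be the given list value at $(y,x^{-j})$, and solve $f=\max\{\ell,T^jf\}$. Keep arm $j$ while its state satisfies $T^jf(y)>\ell(y)$, and then start the list for the current state. Extend the function $F$ in the proof of Lemma 4 by $F=f(y)$ during this initial run. The inequality $F\le\mathcal B^\pi F$ still holds, so $J^\pi\ge f(x^j)$.

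Put $v(y)=V((y,x^{-j}),j)$. Each term of (1) with $i\ne j$ is at most $V((y,x^{-j}),0)$. Hence
$$v(y)\le\max\{L(y,x^{-j}),\,T^jv(y)\}.$$
By (P1), (P3) and $r^j\ge0$, we have $\alpha T^jv\le T^j(\alpha v)$. Therefore $\alpha v\le\max\{\ell,T^j(\alpha v)\}$, and Lemma 1 gives $\alpha v\le f$. Since $v\ge0$, both assertions follow. □

### 4.4. The performance guarantee

It remains to choose the order. The maps $\phi^i(y,\cdot)$ need not be convex under risk aversion, so the following argument uses only monotonicity.

**Lemma 6.** *Let $u_1,\dots,u_K:[0,\infty)\to[0,\infty)$ be nonincreasing, and let each $\phi_i(m)=m+u_i(m)$ be nondecreasing. Suppose that $L\ge0$ and*
$$m+\sum_iu_i(m)\ge L\qquad\text{for all }m\ge0.\tag{2}$$
*Applying the maps $\phi_i$ to $0$ in a uniformly random order gives an expected result of at least $(1-1/e)L$. If $K=2$, one of the two orders gives at least $2L/3$.*

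**Proof.** Draw independent uniform times $t_1,\dots,t_K\in[0,1]$. Let $Y(t)$ be the result of applying to $0$ the maps with $t_i\le t$, in increasing order of $t_i$. Define $Y_{-i}(t)$ in the same way with map $i$ omitted.

Each map is nondecreasing and satisfies $\phi_i(m)\ge m$. Hence
$$Y_{-i}(t)\le Y(t).\tag{3}$$
Adding up the increments of $Y$ gives, almost surely,
$$Y(t)=\sum_i\mathbb 1_{t_i\le t}\;u_i\big(Y_{-i}(t_i)\big).$$
The process $Y_{-i}$ is independent of $t_i$. Thus $\mu(t)=\mathbb EY(t)$ satisfies
$$\mu(t)=\int_0^t\sum_i\mathbb E\,u_i\big(Y_{-i}(\tau)\big)\,d\tau.$$
By (3), the monotonicity of $u_i$, and (2), for almost every $t$,
$$\mu'(t)\ge\mathbb E\sum_iu_i(Y(t))\ge L-\mu(t).$$
Multiplying by $e^t$ and integrating from $\mu(0)=0$ gives $\mu(1)\ge(1-1/e)L$.

For $K=2$, label the maps so that $a=u_1(0)\le b=u_2(0)$. The two results are $X_1=a+u_2(a)$ and $X_2=b+u_1(b)$. Since $u_2(a)\ge u_2(b)$, condition (2) at $m=b$ gives $X_1+X_2\ge a+L$. Also $X_2\ge b$, and $a+b\ge L$ by (2) at $m=0$. Hence $X_1+2X_2\ge2L$. □

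**Theorem 3.** *Consider any instance of the model in Section 2. Let $\alpha=1-1/e$, or $\alpha=2/3$ if $K=2$.*

*(a) For every $x$, we have $\alpha L(x)\le\Lambda(x)\le L(x)$. A uniformly random order has expected list value at least $(1-1/e)L(x)$.*

*(b) From every initial state $(x,j)$ with $V(x,j)>0$, some deterministic single-entry policy satisfies*
$$J^\pi\ge\alpha\,V(x,j).$$
*From every other initial state, some single-entry policy is optimal.*

**Proof.** By Lemma 2 and the definition of $L(x)$, the functions $u^i(x^i,\cdot)$ satisfy the hypotheses of Lemma 6 with $L=L(x)$. Their compositions are the list values. Together with $\Lambda\le L$, this proves (a). Lemma 5 then gives (b). □

The optimum here is taken over all policies, with any number of re-entries. If all rewards are at least $r_0$, we may subtract $r_0$ from them by (P2). The guarantee then applies to the excess over $r_0/(1-\beta)$.

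### 4.5. Restricted environments

**Corollary 1.** *If at most one arm has more than one state, Theorem 3 holds with $\alpha=1$.*

**Proof.** Let arms $2,\dots,K$ each have a single state. For these arms, $\phi^i(m)=\max\{m,\,r^i/(1-\beta)-s^i\}$. Composing their maps at $0$ gives a value $m_0$ at which all their $u^i$ vanish. Therefore $L(x)\le\phi^1(x^1,m_0)$. The right-hand side is the list value of any order that begins with arm 1. Apply Lemma 5. □

### 4.6. Switching delays

Suppose that, after $s^i$ is paid, an entry into arm $i$ takes a deterministic number $d^i$ of rewardless steps. The $\sigma$-term of an entry is then multiplied by $\gamma^i=\beta^{d^i}$.

**Corollary 2.** *Theorem 3 remains valid with such delays, once $q^i-s^i$ is replaced by $\gamma^iq^i-s^i$ in $\phi^i$ and in Definition 2.*

**Proof.** The operators remain monotone contractions, and Lemma 2 holds because $0<\gamma^i\le1$. For $m\ge0$ we have $q^i\ge0$, so $q^i\ge\gamma^iq^i-s^i$ and $w^i\ge\phi^i$. In Lemma 3, the term for an entry becomes
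$$-s^i+\gamma^i\Big(q^i+\beta\sum_{k\ne i}u^k\Big)\le\phi^i+\sum_{k\ne i}u^k=F(x,0).$$
The proofs of Lemmas 4 and 5 hold with the stated replacement, and Lemma 6 is unchanged. □

### 4.7. Computation of the policy

**Proposition 1.** *Let $0<\varepsilon<1-1/e$ and $0<\eta<1$. Put $n=1$ if $j=0$, and $n=|\mathcal X^j|$ otherwise. With probability at least $1-\eta$, a policy satisfying Theorem 3(b) with $\alpha=1-1/e-\varepsilon$ can be found by solving at most $nK\lceil\varepsilon^{-1}\ln(n/\eta)\rceil+K$ single-arm stopping problems.*

**Proof.** Evaluating one order takes $K$ stopping problems. If $L>0$, the ratio $z_0/L$ for a random order lies in $[0,1]$ and has mean at least $1-1/e$. It is therefore at least $1-1/e-\varepsilon$ with probability at least $\varepsilon$. If $L=0$, any order will do.

For each of the $n$ states in Lemma 5, keep the best of $\lceil\varepsilon^{-1}\ln(n/\eta)\rceil$ independent orders. A union bound gives the success probability. The construction in Lemma 5 needs at most $K$ further stopping problems. □

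Each stopping problem is a $\beta$-contraction on the states of one arm, so the product state space is never formed. Randomness is used only to find the policy.

## 5. Sharpness of the guarantee

### 5.1. Setup

In this section, one law-invariant coherent risk measure is applied at every step. By (P1)–(P3), it values a payoff with two equally likely outcomes at
$$\sigma(f)=p\max f+(1-p)\min f\tag{4}$$
for a fixed $p\ge0$. We assume $p<1/2$, which says that a fair bet is worth less than its mean. For mean-semideviation, $p=1/2-\kappa/4$, so every $\kappa>0$ qualifies.

We first bound all policies with few re-entries, including those that choose their order adaptively.

**Lemma 7.** *Let $b=\max_{i,y}w^i(y,0)$. A policy that starts from $(x,0)$ and makes at most $R$ re-entries on every path has value at most $\Lambda(x)+Rb$.*

**Proof.** Define $\zeta(\emptyset)=0$ and $\zeta(S)=\max_{i\in S}\phi^i(x^i,\zeta(S\setminus\{i\}))$. By monotonicity, $\zeta(\mathcal K)=\Lambda(x)$.

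At a given history, let $S$ be the set of unplayed arms and $R'$ the number of re-entries still allowed. If arm $j$ is in play in state $y$, put $F=w^j(y,\zeta(S))+R'b$. At the initial history, put $F=\zeta(\mathcal K)+Rb$. In both cases $F\ge\zeta(S)+R'b$. There are three kinds of move.

- Continuing gives $\mathcal B^\pi F=q^j(y,\zeta(S))+\beta R'b\le F$.
- Entering $i\in S$ gives $\mathcal B^\pi F=-s^i+q^i(x^i,\zeta(S\setminus\{i\}))+\beta R'b\le\zeta(S)+R'b$.
- Re-entering arm $i$ in state $y'$ gives $\mathcal B^\pi F\le w^i(y',\zeta(S))+(R'-1)b$. By Lemma 2, this is at most $\zeta(S)+R'b$.

Thus $\mathcal B^\pi F\le F$, and Lemma 1 applies. □

Next we build an arm whose calibrating function is bounded by a function of our choice. Fix a $1$-Lipschitz function $g:[0,1]\to[0,1]$, a number $d>0$, and an integer $N\ge1$. The arm $A(g,d)$ starts in a state $y_0$ and evolves as follows.

1. Its first $N$ plays toss fair coins and pay nothing. If $H$ heads occur, its *level* $\theta$ is the point of $[0,1]$ nearest to $(H/N-p)/(1-2p)$.
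2. The next play pays $g(\theta)$.
3. The next $n=\lfloor d/(1-\beta)\rfloor$ plays pay $(1-\beta)\theta$ each. All later plays pay nothing.

This arm has finitely many states.

**Lemma 8.** *Put $\delta=(1+d)/\big(2(1-2p)\sqrt N\big)$. For every $\beta$ and every switching cost, the arm $A(g,d)$ satisfies $w(y,0)\le\max g+d$ for all $y$, and*
$$\phi(y_0,z)\le z+g(z)+\delta\qquad(0\le z\le1).$$

**Proof.** The first claim holds because the total reward on any path is at most $\max g+d$.

For the second, let $\lambda=p+(1-2p)z\in[p,1-p]$. By (4), the value of a toss is at most its expectation when heads has probability $\lambda$. By Lemma 1, $w(y_0,z)$ is therefore at most the value of the risk-neutral stopping problem with this biased coin. Writing $r_t$ for the reward at time $t=0,1,\dots$, we obtain
$$\begin{aligned}
\phi(y_0,z)\le w(y_0,z)&\le z+\sup_\tau\mathbb E_\lambda\sum_{t<\tau}\beta^t\big(r_t-(1-\beta)z\big)\\
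&\le z+\mathbb E_\lambda\big[g(\theta)+d(\theta-z)_+\big]\\
&\le z+g(z)+(1+d)\,\mathbb E_\lambda|\theta-z|.
\end{aligned}$$
Finally, $|\theta-z|\le|H/N-\lambda|/(1-2p)$, and $\mathbb E_\lambda|H/N-\lambda|\le1/(2\sqrt N)$. □

The construction works because the risk measure can steer an arm's level towards its reserve, which makes the third phase almost worthless to a reserve list. A policy that may return can first collect every payment $g(\theta)$ and then use the highest levels.

### 5.2. Matching instances

**Theorem 4.** *Assume (4) with $p<1/2$, and let $\varepsilon>0$. There are instances with positive switching costs and no arm initially in play that have the following properties.*

*(a) For any $K\ge2$ and $D>0$, there is an instance with $K$ identical arms and $V\ge1-e^{-D}-\varepsilon$ in which, for every $R\ge0$, each policy with at most $R$ re-entries on every path satisfies*
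$$J^\pi\le1-\Big(1-\frac1K\Big)^K+\frac{(1+D)R}{K}+\varepsilon.$$

*(b) There is a two-armed instance with $V\ge1-\varepsilon$ in which every single-entry policy satisfies $J^\pi\le2/3+\varepsilon$.*

*Consequently, $1-1/e$ is the best fraction that can be guaranteed uniformly in $K$ by policies with $o(K)$ re-entries. For single-entry policies with $K=2$, the best fraction is $2/3$.*

**Proof.** (a) Take $K$ copies of $A(g,D/K)$ with $g(\theta)=(1-\theta)/K$ and switching cost $s$.

Starting from $0$, the $k$-th iterate of $z\mapsto z+g(z)$ is $1-(1-1/K)^k\in[0,1]$. Since $\phi(y_0,\cdot)$ is nondecreasing and $1$-Lipschitz, Lemma 8 and induction give
$$\Lambda\le1-(1-1/K)^K+K\delta.$$
Choose $N$ so that $K\delta\le\varepsilon$. Lemma 7 with $b\le(1+D)/K$ gives the bound on $J^\pi$, for all $\beta$ and $s$.

To bound $V$, first play each arm $N+1$ times in turn. Then play each arm $n$ more times, in decreasing order of level $\theta_{(1)}\ge\dots\ge\theta_{(K)}$, and keep the last arm. Let $\bar\theta$ be the average level. On every path, the discounted net reward is at least
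$$\beta^{K(N+1)}\Big[1-\bar\theta+(1-\beta^n)\sum_{k=1}^K\beta^{(k-1)n}\theta_{(k)}\Big]-2Ks.$$
Both factors in the sum are nonincreasing in $k$. By Chebyshev's sum inequality, the bracket is at least
$$1-\bar\theta+\bar\theta(1-\beta^{Kn})\ge1-\beta^{Kn}.$$
Hence $V\ge\beta^{K(N+1)}(1-\beta^{Kn})-2Ks$. With $N$ fixed, this tends to $1-e^{-D}$ as $\beta\to1$ and $s\to0$.

(b) Take $A(g_1,d)$ and $A(g_2,d)$ with switching cost $s$, where
$$g_1(\theta)=\min\{1/3,\,(2/3-\theta)_+\},\qquad g_2(\theta)=1-\theta-g_1(\theta).$$
Both functions are nonnegative, nonincreasing and $1$-Lipschitz. We have $g_1(0)=g_2(1/3)=1/3$, $g_2(0)=2/3$ and $g_1(2/3)=0$. By Lemmas 2 and 8, both orders have list value at most $2/3+2\delta$. Lemma 7 extends this bound to all single-entry policies.

Now play each arm $N+1$ times, and then keep the arm with the higher level $\theta^*$. The two payments from the second phase total at least $g_1(\theta^*)+g_2(\theta^*)=1-\theta^*$. Thus
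$$V\ge\beta^{2(N+1)}(1-\beta^n)-3s.$$
Choose $d$ large, then $N$ large, and finally $\beta$ close to $1$ and $s$ close to $0$.

For the consequences, let $K\to\infty$ in (a) with $R=o(K)$, and then let $D\to\infty$ and $\varepsilon\to0$. In (b), let $\varepsilon\to0$. Theorem 3 supplies the matching guarantees. □

### 5.3. Comparison with the risk-neutral case

The assumption $p<1/2$ is necessary for the sharpness of $1-1/e$. Suppose that every $\sigma^i_y$ is an expectation and that no arm is initially in play. Then $\phi^i(x^i,\cdot)$ is convex, nondecreasing, and equal to $m$ for large $m$. On $[0,\infty)$ it therefore equals $\mathbb E\max\{Z_i,m\}$ for a random variable $Z_i\ge0$. Take these variables to be independent. A list value is then the optimal reward from inspecting the $Z_i$ in that order and irrevocably accepting one.

Waiving the cost of re-entries gives a classical bandit. With retirement allowed at $0$, Whittle's (1980) formula gives its value as
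$$\int_0^\infty\Big(1-\prod_i\partial_m\phi^i(x^i,m)\Big)dm=\mathbb E\max_iZ_i,$$
and this bounds $V(x,0)$ from above.

Bubna and Chiplunkar (2023, Theorem 1) proved that, for independent nonnegative variables, some order and stopping rule earn at least $0.7258\,\mathbb E\max_iZ_i$. Recent work raises this constant to about $0.745$ (see Peng and Tang, 2026). So the worst-case fraction for single-entry policies is at least $0.7258$ at $\kappa=0$, but exactly $1-1/e\approx0.632$ at every $\kappa>0$. Both worst cases are taken over all $K$ and $\beta$.

## 6. Conclusions

Single-arm stopping problems suffice for a constant-factor solution of the risk-averse bandit with switching costs. Used to rank the arms, they give no constant guarantee. Used to set reserves along a suitable order, they give $1-1/e$ of any positive optimal value. For mean-semideviation with positive weight, a better uniform guarantee requires a number of re-entries proportional to $K$.

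Two questions remain open. The first is whether an efficiently computable policy with that many re-entries can beat $1-1/e$. The second is the exact single-entry constant for each fixed $K\ge3$. Under the assumption of Section 5.1, our results place it between $1-1/e$ and $1-(1-1/K)^K$.

## References

Asawa, M., & Teneketzis, D. (1996). Multi-armed bandits with switching penalties. *IEEE Transactions on Automatic Control*, 41(3), 328–348.

Banks, J., & Sundaram, R. (1994). Switching costs and the Gittins index. *Econometrica*, 62(3), 687–694.

Bubna, A., & Chiplunkar, A. (2023). Prophet inequality: Order selection beats random order. In *Proceedings of EC* (pp. 302–336). arXiv:2211.04145.

Caro, F., & Das Gupta, A. (2022). Robust control of the multi-armed bandit problem. *Annals of Operations Research*, 317, 461–480.

Cohen, S., & Treetanthiploet, T. (2022). Gittins' theorem under uncertainty. *Electronic Journal of Probability*, 27, article 17.

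Ehsani, S., Hajiaghayi, M., Kesselheim, T., & Singla, S. (2018). Prophet secretary for combinatorial auctions and matroids. In *Proceedings of SODA*. arXiv:1710.11213.

Esfandiari, H., Hajiaghayi, M., Liaghat, V., & Monemizadeh, M. (2015). Prophet secretary. In *Proceedings of ESA* (pp. 496–508).

Farias, V., & Madan, R. (2011). The irrevocable multiarmed bandit problem. *Operations Research*, 59(2), 383–399.

Gittins, J., & Jones, D. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (pp. 241–266).

Guha, S., & Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Kawase, Y., Makino, K., & Seimi, K. (2016). Optimal composition ordering problems for piecewise linear functions. arXiv:1601.05480.

Kim, M. J., & Lim, A. E. B. (2016). Robust multiarmed bandit problems. *Management Science*, 62(1), 264–285.

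Li, J., & Liu, D. (2022). Multi-token Markov game with switching costs. In *Proceedings of SODA*. arXiv:2107.05822.

Ma, W. (2018). Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 43(3), 789–812.

Malekipirbazari, M. (2025). Optimizing sequential decision-making under risk: Strategic allocation with switching penalties. *European Journal of Operational Research*, 321(1), 160–176.

Malekipirbazari, M., & Çavuş, Ö. (2021). Risk-averse allocation indices for multiarmed bandit problem. *IEEE Transactions on Automatic Control*, 66(11), 5522–5529.

Malekipirbazari, M., & Çavuş, Ö. (2024). Index policy for multiarmed bandit problem with dynamic risk measures. *European Journal of Operational Research*, 312(2), 627–640.

Niño-Mora, J. (2008). A faster index algorithm and a computational study for bandits with switching costs. *INFORMS Journal on Computing*, 20(2), 255–269.

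Peng, B., & Tang, Z. G. (2026). Order-selection prophet inequality goes I.I.D. arXiv:2610.34892.

Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125(2), 235–261.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2), 143–149.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25(A), 287–298.

Yan, Q. (2011). Mechanism design via correlation gap. In *Proceedings of SODA* (pp. 710–719).
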